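# Two-level selection and oracle inference for gene–environment interactions under the Cox model with a diverging risk score

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene–environment (G-E) interactions for survival outcomes are often selected by a sparse group concave penalty. Its oracle theory assumes that the information matrix has eigenvalues bounded away from zero. We show that this forces the coefficient vector to stay bounded, which excludes a growing number of effects of fixed size. We develop a theory without this restriction.

Let $\sigma$ be the standard deviation of the log relative risk, $N=n^2/(n+\sigma)$, $p$ the number of genes, and $s$ the number of relevant coefficients. We assume time-independent sub-exponential covariates, a scale-adapted information bound and, when $\sigma$ exceeds the order of $n$, an anti-concentration bound. Under suitable tuning, the oracle estimator is a local minimizer, and under further conditions it is the global minimizer among sparse vectors. When $s$ and $\log p$ satisfy an explicit growth condition, it suffices that gene signals dominate $\sqrt{\log(np)/N}$ and interaction signals dominate $\sqrt{\log(2s)/N}$. The number of E variables may grow. Wald inference is valid if $s\log^3n=O(\sqrt N)$. For bounded $s$ and polynomial $p$, this allows $\sigma$ up to $n^2/\log^6n$. In an uncensored Gaussian design, we give matching selection lower bounds for rank-based procedures, and show that none of them is consistent once $\sigma\ge n^2$.

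**Keywords** Gene–environment interaction analysis · Cox model · Oracle property · Diverging signal · Minimax selection

## 1 Introduction

The prognosis of a complex disease can depend on many genes, some of whose effects are modified by the environment. Joint analysis places all main effects and interactions in one model, and keeps an interaction only together with its gene. Fang et al. (2023) did this for the Cox model with a sparse group concave penalty. For a fixed number of E variables and under an irrepresentable-type condition, they proved that some local minimizer selects consistently and converges at rate $\sqrt{s/n}$. They also proved asymptotic normality for $s=o(n^{1/3})$. Both of their tuning parameters must exceed $\sqrt{s/n}$ by a power of $n$.

Related results for unstructured Cox regression include Bradic et al. (2011) and Huang et al. (2013). Fan et al. (2021) give an efficient algorithm that attains the oracle estimator at penalty level $\sqrt{\log p/n}$. They assume bounded covariates and a lower bound on sparse eigenvalues of the Hessian. Nishiyama (2026) obtains oracle inference for fixed $s$. In linear regression with group and within-group sparsity, Liu et al. (2025) identify separate optimal selection thresholds for the two levels. Our two thresholds are a survival counterpart of theirs.

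The Cox model has a difficulty that linear regression does not have. Its information along the true coefficient never exceeds $\pi^2/6$ (Proposition 1). An eigenvalue lower bound therefore implies a bounded coefficient norm. As the risk score grows, each risk set is dominated by fewer subjects, and eventually by a single one. Arguments based on laws of large numbers within risk sets then break down. In logistic regression, large signals have been handled by separating the direction of the coefficient from its length (Kuchelmeister and van de Geer 2023; Chardon et al. 2024). We borrow this idea, and also the small-ball method of Mendelson (2015).

In this article, we prove an oracle theorem for the estimator of Fang et al. (2023) that allows the risk score to grow almost like $n^2$. It replaces $n$ by the effective sample size $N$, needs no irrepresentable condition, and lets the number of E variables grow. Under a growth condition, the interaction threshold does not involve $p$. When $\sigma=O(n)$, the sparsity exponent for normality rises from $1/3$ to $1/2$. The proof obtains curvature from pairs of nearly simultaneous failures and uses no limit for the risk-set averages. We are not aware of an earlier oracle or normality theorem for the partial likelihood in this range.

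## 2 Methods

We observe $n$ independent copies of $(\mathbf X,\mathbf E,Y,\delta)$, with $p\ge2$ G variables and $q$ E variables that do not depend on time. Here $Y=\min(T,T^\circ)$ and $\delta=I(T\le T^\circ)$. The censoring time $T^\circ$ includes any end of follow-up and is independent of $T$ given the covariates. All distributions may depend on $n$.

The row vector $A$ lists $(X_j,X_jE_1,\ldots,X_jE_q)$ for $j\le p$, followed by $\mathbf E$. Its coefficient is $\phi=(b_1^\top,\ldots,b_p^\top,\eta^\top)^\top$, where $b_j=(\theta_j,\mu_{j,1},\ldots,\mu_{j,q})^\top$. The cumulative hazard is $\Lambda_0(t)\exp(A\phi^*)$, with $\Lambda_0$ continuous and $\Lambda_0(\infty)=\infty$. We center $A$, which only rescales $\Lambda_0$. The objective function is

$$
Q_n(\phi)=-\mathcal L_n(\phi)+\sum_{j}\rho(\|b_j\|_2;\sqrt{q+1}\,\lambda_1,\kappa)+\sum_{j,k}\rho(\mu_{j,k};\lambda_2,\kappa),
$$

$$
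\mathcal L_n(\phi)=\frac1n\sum_i\delta_i\Big\{A_i\phi-\log\sum_{l:Y_l\ge Y_i}e^{A_l\phi}\Big\}.
$$

Let $\Phi=\{j:b_j^*\ne0\}$ index the important genes. Let $\Psi$ index all main E effects, the main effects of genes in $\Phi$, and the nonzero interactions. Put $s=|\Psi|$, so that $q\le s$. Write $b_{\min}=\min_{j\in\Phi}\|b_j^*\|_2$, and let $\mu_{\min}$ be the smallest nonzero $|\mu^*_{j,k}|$.

Let $\mathcal S$ be the space of vectors supported on $\Psi$. The oracle estimator $\hat\phi$ maximizes $\mathcal L_n$ over $\mathcal S$. Subscripts $1$ and $11$ denote restriction to $\Psi$.

### 2.1 Information under a diverging risk score

Define

$$
m=A\phi^*,\qquad \sigma^2=\operatorname{Var}(m),\qquad N=\frac{n^2}{n+\sigma},
$$

$$
\Sigma=\mathbb E\{\delta\operatorname{Cov}(A\mid Y,\delta)\},\qquad \Sigma_n=-\mathbb E\nabla^2\mathcal L_n(\phi^*).
$$

Given a failure at time $t$, the law of $A$ is the at-risk law tilted by $e^m$. Hence $\Sigma_{11}$ is the usual Cox information, denoted $\boldsymbol\Sigma(\phi_1^*)$ by Fang et al. (2023). Put $\|u\|_\Gamma^2=\operatorname{Var}(Au)$ and

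$$
\|v\|_*^2=\min_{t\in\mathbb R}\{t^2+\|v-t\phi^*\|_\Gamma^2\}.
$$

This is a quadratic form in $v$. The minimizer $t_v$ and the remainder $u_v=v-t_v\phi^*$ are linear in $v$.

**Proposition 1** *For every $v$, $v^\top\Sigma v\le(\pi^2/6)\|v\|_*^2$. In particular, $\phi^{*\top}\Sigma\phi^*\le\pi^2/6$.*

This is a comparison with the information in Weibull regression, in the spirit of Efron (1977). It shows that $\lambda_{\min}(\Sigma_{11})\ge c$ forces $\|\phi^*\|_2^2\le\pi^2/(6c)$. The same restriction follows from sparse eigenvalue bounds on the sample Hessian, because $\Sigma_n\preceq\Sigma$ (Appendix A.5).

### 2.2 Theoretical properties

For an integer $\bar s\ge0$, let $\mathcal V$ be the set of vectors with at most $\bar s$ nonzero entries outside $\Psi$. Below, $K\ge1$ is a constant, $\|\cdot\|_{\psi_1}$ is the sub-exponential norm, and $a_n\ll b_n$ means $a_n/b_n\to0$.

**Condition 1** For $u\in\mathcal V$, $\|u\|_2\le K\|u\|_\Gamma$ and $\|Au\|_{\psi_1}\le K\|u\|_\Gamma$. Also, $\|Au\|_{\psi_1}\le K\|u\|_2$ if $u$ is a coordinate vector or is supported on one block $b_j$.

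**Condition 2** For $v\in\mathcal V$, $v^\top\Sigma v\ge\|v\|_*^2/K$.

**Condition 3** Either $\sigma\le Kn$, or $\sup_xP(|m-x|\le1)\le K/\sigma$.

**Condition 4** The function $\rho(\cdot;\lambda,\kappa)$ is even, and is nondecreasing and concave on $[0,\infty)$. It satisfies $\rho(0)=0$ and $\rho'(0+)=\lambda$, and is constant for $|x|\ge\kappa\lambda$. Moreover, $\kappa\asymp n/N$.

Condition 1 allows products of sub-Gaussian variables, for which $\mathbb Ee^m$ can be infinite. Condition 2 says that the bound of Proposition 1 is attained up to a constant. For bounded $\sigma$, $\|\cdot\|_*$ and $\|\cdot\|_\Gamma$ are equivalent, and it becomes the usual information condition. When $\sigma=O(n)$, Condition 3 is automatic and Condition 4 allows a fixed $\kappa$. Section 3 verifies Conditions 1–3 for specific designs.

Set $L_1=\log(np)$, $L_2=\log(2s)$ and $M=L_1$. If $q$ is fixed and $\mathbf X,\mathbf E$ are sub-Gaussian vectors, we may instead set $M=\sqrt{L_1\log n}$. Define

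$$
\chi=1+\frac{sM\log n+M^2\sqrt{L_1}}{\sqrt N},\qquad \epsilon_r=\chi\sqrt{\frac{L_r}{N}}\quad(r=1,2).
$$

The two penalties become flat at $\tau_1=\kappa\sqrt{q+1}\,\lambda_1$ and $\tau_2=\kappa\lambda_2$.

**Theorem 1** *Assume Conditions 1–4 with $\bar s=0$. Suppose that $\epsilon_2\to0$ and*

$$
\epsilon_1\ll\tau_1\ll b_{\min},\qquad \epsilon_2\ll\tau_2\ll\mu_{\min}.
$$

*(a) With probability tending to one, $\hat\phi$ exists, is unique, and is a strict local minimizer of $Q_n$. It selects exactly the important genes and the nonzero interactions.*

*(b) There is a random scalar $\hat t$ such that $\hat u=\hat\phi-(1+\hat t)\phi^*$ satisfies*

$$
|\hat t|+\|\hat u\|_2=O_p(\sqrt{s/N}),\qquad |\hat t|+\|\hat u\|_\infty=O_p(\epsilon_2).
$$

*(c) If $s\log^3n=O(\sqrt N)$, then $\|\hat\phi-\phi^*\|_2=O_p\{\sqrt{(s+\|\phi^*\|_2^2)/N}\}$. For any deterministic nonzero $\nu_n\in\mathbb R^s$,*

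$$
\frac{\sqrt n\,\nu_n^\top(\hat\phi_1-\phi_1^*)}{(\nu_n^\top\Sigma_{n,11}^{-1}\nu_n)^{1/2}}\to_d\mathcal N(0,1).
$$

*The matrix $\Sigma_n$ may be replaced by the observed information $-\nabla^2\mathcal L_n(\hat\phi)$. If $\sigma=o(n)$, it may also be replaced by $\Sigma$.*

*(d) Suppose that Conditions 1–2 hold for some $\bar s\ge s$ with $\bar s(\tau_1^2+\tau_2^2)\to0$. Suppose also that $\rho(\kappa\lambda;\lambda,\kappa)\ge\kappa\lambda^2/K$, as holds for MCP and SCAD. Then, with probability tending to one, $\hat\phi$ is the unique minimizer of $Q_n$ over $\{\phi:\|\phi\|_0\le\bar s\}$.*

When $\chi=O(1)$, the signal requirements are

$$
b_{\min}\gg\sqrt{\log(np)/N},\qquad \mu_{\min}\gg\sqrt{\log(2s)/N}.
$$

Neither contains a factor $\sqrt q$, and the second does not contain $p$.

Consider next $s=n^\zeta$ effects of fixed size, with $p$ polynomial in $n$. Proposition 1 excludes this setting from the earlier theory. Here $N\asymp n$. Under the stated conditions and suitable tuning, part (a) holds for $\zeta<1$, part (d) for $\zeta<2/3$, and part (c) for $\zeta<1/2$.

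If instead $\sigma\gg n$, then $\Sigma_n$ is smaller than $\Sigma$ by a factor of order $N/n$ (see (8)). The classical normalization is then wrong, but Wald intervals based on the observed information remain valid.

For sub-Gaussian $\mathbf X$ and $\mathbf E$, Theorem 1 contains the theorem of Fang et al. (2023), without their Conditions 1, 2, 4 and 5. They assume fixed $q$, $s=O(n^\zeta)$ and $\log p=O(n^{\zeta_0})$. They take $\lambda_1,\lambda_2\gg n^{\zeta/2+\alpha_1-1/2}$, with $\alpha_1>0$ and $\zeta_0<\zeta/2+\alpha_1$. Their eigenvalue condition gives our Conditions 1–3 and $\|\phi^*\|_2=O(1)$. Their signal condition then gives $s\lambda_1^2\to0$, so $s$ and $L_1$ are $O(n^{1/2-c})$ for some $c>0$. Consequently $\epsilon_1,\epsilon_2=O(L_1/\sqrt n)\ll\min(\lambda_1,\lambda_2)$, and parts (a)–(c) apply.

### 2.3 Lower bounds

Call a procedure rank-based if it uses the survival times only through their ranks. Every penalized partial likelihood method is of this kind. Let $e_j$ denote a coordinate vector.

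**Theorem 2** *Suppose that there is no censoring, $\mathbf X\sim\mathcal N(0,I_p)$, and $\mathbf E$ is an independent centered sub-Gaussian vector with identity covariance. Suppose that genes without interactions account for at least a fixed fraction of $\|\phi^*\|_2^2$. There is $c>0$ such that the following hold for every rank-based procedure, and for every procedure if $\sigma=O(n)$.*

*(a) Let $\mathcal J$ index either the main effects of unimportant genes or the zero interactions of important genes, with $|\mathcal J|\ge4$. Let $0<b\le c\min\{1,\sqrt{\log|\mathcal J|/N}\}$. Under at least one of $\phi^*+be_j$, $j\in\mathcal J$, the procedure misses the support with probability at least $1/4$.*

*(b) Let $b=c\min(1,N^{-1/2})$, and let $v$ be $\phi^*$ or some $e_j$ with $j\in\Psi$. Under at least one of $\phi^*$ and $\phi^*+bv$, with a suitable baseline hazard, the Euclidean error is at least $b\|v\|_2/2$ with probability at least $1/4$.*

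Thus, when $\chi=O(1)$, both thresholds have the optimal order, provided $\log|\mathcal J|\asymp L_1$ for genes and $\log|\mathcal J|\asymp L_2$ for interactions. The term $\|\phi^*\|_2/\sqrt N$ in Theorem 1(c) cannot be removed. No rank-based estimator is uniformly consistent when $\sigma\ge n^2$. In contrast, Theorem 1 covers $\sigma\le n^2/\log^6n$ for bounded $s$ and polynomial $p$.

## 3 Designs satisfying the conditions

Condition 1 holds for all $u$ in either of the following settings.

- The number $q$ is fixed, $\mathbf X$ and $\mathbf E$ are sub-Gaussian vectors, and the eigenvalues of $\operatorname{Cov}(A)$ are bounded below. This follows because a product of sub-Gaussian variables is sub-exponential.
- The number $q$ is arbitrary, and $\mathbf X,\mathbf E$ are independent centered sub-Gaussian vectors with covariance eigenvalues bounded below. Conditioning on $\mathbf E$ bounds the $L_r$ norm of $\mathbf XB\mathbf E^\top$ by $Cr\|B\|_F$.

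Let $\sigma_E^2=\operatorname{Var}(m\mid\mathbf E)$.

**Proposition 2** *Assume Condition 1. Suppose that some $t_0$, possibly depending on $n$, satisfies $P(T^\circ\ge t_0\mid\mathbf X,\mathbf E)\ge1/K$ and $P(T\le t_0)\ge1/K$. Then Conditions 2 and 3 hold for large $n$, with a possibly larger constant, in each of these cases.*

*(i) $\sigma=O(1)$.*

*(ii) $\mathbf X$ is Gaussian given $\mathbf E$, and $\mathbb E(\sigma/\sigma_E)=O(1)$.*

*(iii) Given $\mathbf E$, $\mathbf X$ consists of independent blocks of bounded size with uniformly bounded entries. The quantities $q$, $\|\phi^*\|_\infty$, $\mathbb E\|\mathbf E\|_2$ and $\mathbb E(\sigma/\sigma_E)$ are bounded, and $s\le n$.*

Case (ii) describes expression data and places no limit on $\sigma$. It includes the design of Theorem 2. Case (iii) describes genotypes in linkage blocks.

## 4 Discussion

The oracle property of hierarchical G-E analysis persists well beyond bounded risk scores, with $N$ in place of $n$. Several limits remain. The covariates are time-independent, and the tuning conditions involve $N$ and $s$. We do not show that a polynomial-time algorithm finds the minimizer in Theorem 1(d). For $\sigma\gg n$, the lower bounds concern rank-based procedures only. The square-root sparsity barrier for normality is familiar from Z-estimation (Lin et al. 2024), but we have not proved that it is sharp here, and we have not optimized the logarithmic factors.

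## Appendix: Proofs

Constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. Put $\varphi(x)=e^x-1-x$.

We use two martingale inequalities. Let $S$ be a square-integrable martingale started at zero, with quadratic variation $[S]$ and predictable variation $\langle S\rangle$. Bercu and Touati (2008, Theorem 2.1) prove

$$
P(|S|\ge x,\ [S]+\langle S\rangle\le y)\le2e^{-x^2/(2y)}.\tag{1}
$$

If the increments are bounded by $b$, Freedman (1975) proves

$$
P(|S|\ge x,\ \langle S\rangle\le y)\le2e^{-x^2/(2y+2bx)}.\tag{2}
$$

Also, if $F$ has variance $V$ and fourth central moment at most $CV^2$, the Paley–Zygmund inequality applied to $(F-x)^2$ gives

$$
\inf_xP(|F-x|\ge\sqrt V/2)\ge c.\tag{3}
$$

### A.1 Proof of Proposition 1

Replace all times by their images under $\Lambda_0$. This changes neither $\mathcal L_n$ nor $\Sigma$. Put $W=\log T$ and $g=W+m$. Then $g$ is the logarithm of a standard exponential variable. It is independent of $(A,T^\circ)$ and has variance $\pi^2/6$.

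For any decomposition $v=u+t\phi^*$, we have $Av=Au+tg-tW$. Since $W=\log Y$ when $\delta=1$,

$$
v^\top\Sigma v=\inf_h\mathbb E[\delta\{Au+tg-h(W)\}^2]\le\|u\|_\Gamma^2+t^2\pi^2/6.\tag{4}
$$

Take $t=t_v$, and note that $\|\phi^*\|_*\le1$. ∎

### A.2 Risk-set weights

Let $i_1,i_2,\ldots$ label the observed failures in time order. Let $w_{ik}^\phi$ be the probability weights proportional to $e^{A_i\phi}$ on the $k$th risk set. They are zero outside that set, and zero if there is no $k$th failure. Write $P_k^\phi$ for the weighted mean. We omit the superscript at $\phi^*$.

Let $\mathcal F_k$ be generated by all covariates and censoring times, the first $k$ labels, and the first $k+1$ failure times. By memorylessness,

$$
P(i_k=i\mid\mathcal F_{k-1})=w_{ik}.
$$

Put $\ell=-(n/N)\mathcal L_n$. For $F,G\in\mathbb R^n$, define

$$
U(F)=\frac1N\sum_k(F_{i_k}-P_kF),\qquad H(F,G)=\frac1N\sum_k\operatorname{Cov}_{P_k}(F,G).
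$$

A coefficient vector $v$ used as an argument stands for $(A_iv)_{i\le n}$. Let $\mathcal I=\mathbb EH=(n/N)\Sigma_n$. The Bregman divergence of $\ell$ is

$$
D_\phi(v)=\ell(\phi+v)-\ell(\phi)-\nabla\ell(\phi)^\top v=\frac1N\sum_k\log P_k^\phi e^{Av-P_k^\phi Av}.
$$

Its $k$th summand is $\mathrm{KL}(w_k^\phi\|w_k^{\phi+v})$. Finally, put

$$
r_i=\sum_kw_{ik},\qquad \xi_i=\sum_k|I(i_k=i)-w_{ik}|.
$$

Condition 3 implies, for fixed $B$,

$$
\min\{1,\ n\sup_xP(|m-x|\le B)\}\le C_BN/n.\tag{5}
$$

The same bound holds for $W=g-m$. If $\sigma>Kn$, we also have $\sup_x\mathbb Ee^{-|m-x|/2}\le CN/n^2$.

**Lemma 1** *Assume Condition 3.*

*(a) $\mathbb E(\xi_i\mid A_i)\le CN/n$ and $\mathbb E\xi_i^2\le CN/n$.*

*(b) For $F=f(A)+tm$ and $r\in\{2,4\}$, $\ \mathbb E\sum_kP_k|F-P_kF|^r\le CN(\mathbb E|f(A)|^r+|t|^r)$.*

*(c) If the set $J$ depends only on the covariates, then $\mathbb E\,\#\{i\in J:\delta_i=1,\ r_i\le x\}\le x\,\mathbb E|J|$.*

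*Proof.* A subject fails at most once, so $\mathbb E(\sum_{k'>k}w_{ik'}\mid\mathcal F_k)\le1$. If $m_i\le m_l$ and $l$ is at risk, then $w_{ik}\le e^{m_i-m_l}$. Hence

$$
\mathbb E\Big(\sum_kw_{ik}w_{lk}\,\Big|\,\mathcal F_0\Big)\le e^{-|m_i-m_l|}.\tag{6}
$$

(a) Let $d_k=|I(i_k=i)-w_{ik}|$, whose conditional mean is $2w_{ik}(1-w_{ik})$. By (6),

$$
\mathbb E(\xi_i\mid\mathcal F_0)\le2\min\Big(1,\sum_{l\ne i}e^{-|m_i-m_l|}\Big),
$$

which gives the first bound. Moreover, $\xi_i^2=\sum_kd_k(d_k+2\sum_{k'>k}d_{k'})$, so $\mathbb E\xi_i^2\le5\,\mathbb E\xi_i$.

(b) Jensen's inequality gives $P_k|F-P_kF|^r\le\sum_{i\ne l}w_{ik}w_{lk}|F_i-F_l|^r$. For $F=f(A)$, the sum over $k$ is at most $2^r\sum_i\xi_i|f(A_i)|^r$, and (a) applies. For $F=m$ and $\sigma>Kn$, use (6) and the bound following (5).

For $F=m$ and $\sigma\le Kn$, use $P_k|m-P_km|^r\le2^rP_k|m+W_{i_k}|^r$. The failure time is $\mathcal F_{k-1}$-measurable. The sum of the right side therefore has expectation $2^r\mathbb E\sum_i\delta_i|g_i|^r\le Cn\le CN$.

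(c) Put $r_{ik}=\sum_{k'\le k}w_{ik'}$. This is predictable, and equals $r_i$ when $i_k=i$. The expectation is thus $\mathbb E\sum_{i\in J}\sum_kw_{ik}I(r_{ik}\le x)\le x\,\mathbb E|J|$. ∎

### A.3 Curvature

In Sections A.3–A.5 we assume the hypotheses of Theorem 1. They imply $s\log^2n=o(N)$ and $L_1\le n$. They also imply $\bar sL_1=o(N)$, both for $\bar s=0$ and in part (d).

**Lemma 2** *For each $\varepsilon>0$ there is $c_0>0$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. For all $\phi$ with $D_{\phi^*}(\phi-\phi^*)\le c_0$ and all $v\in\mathcal V$,*

$$
D_\phi(v)\ge c_0\min(\|v\|_*^2,\|v\|_*).
$$

*Proof.* Partition the line into unit intervals. Within each interval, pair consecutively the observed failures whose $W_i$ lie in it, leaving at most one unpaired. The pairing is determined by $\mathcal O=(Y_i,\delta_i)_{i\le n}$. For a pair $l=(i,i')$ in which $i$ fails first, put $\Delta_l(v)=(A_i-A_{i'})v$.

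*Step 1: many pairs separate every direction.* Fix $v\in\mathcal V$ with $\|v\|_*=1$. Let $V$ and $V_4$ be the conditional variance and fourth central moment of $Av$ given $(Y,\delta)$. Condition 2 gives $\mathbb E\delta V\ge1/K$. The identity $Av=Au_v+t_vg-t_vW$ and Condition 1 give $\mathbb E\delta V^2\le\mathbb E\delta V_4\le C$.

Call a subject regular if $\delta=1$, $V\ge1/(2K)$, $V_4\le C'$ and $|W|\le C'(1+\sigma)$. For large $C'$, the Paley–Zygmund and Markov inequalities show that a subject is regular with probability at least $c$.

Let $n_b$ count the regular subjects in interval $b$. At least $\frac12\sum_b(n_b-1)_+$ pairs contain a regular subject. To bound this sum below, use a Poisson$(n/2)$ number of subjects, which exceeds $n$ with probability at most $e^{-cn}$. The $n_b$ become independent Poisson variables. Their means $\beta_b$ satisfy $cn\le\sum_b\beta_b\le n$, and at most $C(1+\sigma)$ of them are nonzero.

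A Poisson variable $n_b$ with mean $\beta$ satisfies

$$
\mathbb Ee^{-(n_b-1)_+}=e^{-\beta}+e\{e^{-\beta(1-1/e)}-e^{-\beta}\}\le e^{-c\beta^2/(1+\beta)}.
$$

The inequality holds because the middle expression is $1-(1-1/e)\beta^2/2+O(\beta^3)$ near zero, is below one for $\beta>0$, and decays exponentially. By the Cauchy–Schwarz inequality,

$$
\sum_b\frac{\beta_b^2}{1+\beta_b}\ge\frac{(\sum_b\beta_b)^2}{C(1+\sigma)+n}\ge cN.
$$

Thus at least $cN$ pairs contain a regular subject, except with probability $2e^{-cN}$.

Given $\mathcal O$, the subjects are independent. By (3), each such pair has $|\Delta_l(v)|\ge2c_1$ with conditional probability at least $c_1$, for some $c_1\in(0,1)$. A binomial bound gives at least $c_2N$ pairs with $|\Delta_l(v)|\ge2c_1$, except with probability $3e^{-cN}$.

With high probability, all $|A_{ij}|$ and $|g_i|$ are at most $CL_1$. Paired subjects satisfy $|m_i-m_{i'}|\le|g_i|+|g_{i'}|+1$. Hence $|\Delta_l(v)|\le n^2\|v\|_*$ for all $l$ and all $v\in\mathcal V$.

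Take a $c_1n^{-2}$-net of the unit sphere in each coordinate subspace making up $\mathcal V$. The total number of net points has logarithm $O(s\log n+\bar sL_1)=o(N)$. So, with high probability, every unit $v\in\mathcal V$ has at least $c_2N$ pairs with $|\Delta_l(v)|\ge c_1$.

*Step 2: most pairs carry weight.* By (5) for $W$, the expected number of paired subjects with $|g_i|>R$ is at most $CN\,P(|g|>R)$. A pair with no such member has $|m_i-m_{i'}|\le B=2R+1$. Its first member then belongs to

$$
J=\{i:|m_i-m_{i''}|\le B\text{ for some }i''\ne i\},
$$

and $\mathbb E|J|\le C_BN$ by (5).

Choose $R$ large and then $x>0$ small. By Lemma 1(c) and Markov's inequality, with probability at least $1-\varepsilon/2$, all but $c_2N/2$ pairs satisfy $|m_i-m_{i'}|\le B$ and $r_i>x$.

Define $\omega_l^\phi=\sum_k\min(w_{ik}^\phi,w_{i'k}^\phi)$. Subject $i'$ is at risk whenever $i$ is. These pairs therefore have $\omega_l^{\phi^*}\ge e^{-B}r_i\ge e^{-B}x$.

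*Step 3: conclusion.* We have $\varphi(y)\ge\min(y^2,1)/e$. Thus, for any probability weights $P$ and any $P$-centered $F$,

$$
\log Pe^F=\log\{1+P\varphi(F)\}\ge P\min(F^2,1)/6.
$$

Also, $\min(y^2,1)+\min(y'^2,1)\ge\frac12\min\{(y-y')^2,1\}$. Since the pairs are disjoint,

$$
D_\phi(v)\ge\frac1{12N}\sum_l\omega_l^\phi\min\{\Delta_l(v)^2,1\}.\tag{7}
$$

Next, $w^\phi\ge w/2-(\sqrt w-\sqrt{w^\phi})^2$ entrywise, and the sum of these squares over a risk set is at most the Kullback–Leibler divergence. For any set of pairs, it follows that

$$
\sum_l\omega_l^\phi\ge\tfrac12\sum_l\omega_l^{\phi^*}-ND_{\phi^*}(\phi-\phi^*).
$$

Apply this to the pairs that satisfy Steps 1 and 2 for $v/\|v\|_*$. There are at least $c_2N/2$ of them. For small $c_0$, (7) proves the claim when $\|v\|_*\le1$. Convexity extends it to larger $v$. ∎

Letting $v$ shrink to zero in Lemma 2 with $\varepsilon=1/2$, and using Lemma 1(b), we obtain

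$$
c\|v\|_*^2\le v^\top\mathcal Iv\le C\|v\|_*^2\qquad(v\in\mathcal S).\tag{8}
$$

Let $a_1,\ldots,a_s$ be a $\|\cdot\|_*$-orthonormal basis of $\mathcal S$. Since $\mathbb EU(a_l)^2=a_l^\top\mathcal Ia_l/N$, we have $|U(v)|\le O_p(\sqrt{s/N})\|v\|_*$ uniformly on $\mathcal S$.

Now $\ell(\phi^*+v)-\ell(\phi^*)=D_{\phi^*}(v)-U(v)$. By Lemma 2, $\hat\phi$ exists with high probability, and $\hat v=\hat\phi-\phi^*$ satisfies

$$
\|\hat v\|_*=O_p(\sqrt{s/N}),\qquad D_{\phi^*}(\hat v)\le U(\hat v)=O_p(s/N).\tag{9}
$$

Lemma 2 therefore applies at $\phi=\hat\phi$, which also proves uniqueness. Put $\hat t=t_{\hat v}$ and $\hat u=u_{\hat v}$. With high probability $\max_{i,l}|A_iu_{a_l}|\le C\log n$, and then

$$
\max_i|A_iu_v|\le C\sqrt s\,\log n\,\|v\|_*\qquad(v\in\mathcal S).\tag{10}
$$

### A.4 A uniform expansion

Let $L\ge L_2$ and $B\ge\log n$. An *$(L,B)$-family* is a deterministic set of $e^{O(L)}$ vectors $a=u+t\phi^*$ such that $\|Au\|_{\psi_1}+|t|\le C$ and, with high probability, $\max_{i,a}|A_iu|\le CB$.

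Given the bound on $\|Au\|_{\psi_1}+|t|$, a union bound shows that $(L_2,\log n)$ and $(L_1,L_1)$ are always admissible. Suppose that $q$ is fixed, $\mathbf X,\mathbf E$ are sub-Gaussian, and $\|u\|_2\le C$, as will be the case below. Then $(L_1,\sqrt{L_1\log n})$ is admissible. Indeed, $\max_i\|\mathbf E_i\|_2\le C\sqrt{\log n}$, and the $e^{O(L_1)}$ relevant projections of the $\mathbf X_i$ are at most $C\sqrt{L_1}$, with high probability.

**Lemma 3** *Uniformly over $a$ in an $(L,B)$-family and $a'$ in an $(L,B')$-family,*

$$
H(a,a')-a^\top\mathcal Ia'=O_p(BB'\sqrt{L/N}),\tag{11}
$$

$$
U(a)=O_p(\sqrt{L/N}+B^2L/N),\tag{12}
$$

$$
\nabla\ell(\hat\phi)^\top a=-U(a)+a^\top\mathcal I\hat v+O_p(sB\log n\,\sqrt L/N).\tag{13}
$$

*Proof of (11).* Truncate each $Au$ at a large multiple of $B$, or of $B'$. With high probability this changes no observation. It changes $Au$ by $O(n^{-2})$ in $L_2$, so by Lemma 1(b) it changes $\mathbb EH$ by $O(n^{-2})$.

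By bilinearity, we may suppose that each of $F,G$ is either $m$ or a function of $A$ bounded by $CB_F$ or $CB_G$, respectively. For $m$, set the corresponding bound equal to $\log n$.

Let $S=NH(F,G)$, and let $S^{-i}$ be its value with subject $i$ removed. Consider a risk set containing $i$, with $w=w_{ik}<1$, and let $P^-$ be the renormalized weights without $i$. Then

$$
\operatorname{Cov}_{P_k}(F,G)=(1-w)\operatorname{Cov}_{P^-}(F,G)+w(1-w)(F_i-P^-F)(G_i-P^-G).
$$

We claim that

$$
\operatorname{Var}_{P^-}(F)\le CB_F^2,\qquad w(1-w)(F_i-P^-F)^2\le CB_F^2\{w(1-w)+n^{-4}\}.
$$

This is immediate for bounded $F$. For $F=m$, the first bound holds because $m$ equals the log weight up to a constant, and any $n$ probability weights satisfy $\sum w\log^2w\le C\log^2n$. For the second, $m_i-P^-m$ equals $\log\{w/(1-w)\}$ plus the entropy of $P^-$, which is at most $\log n$. Treat separately the cases where $\min(w,1-w)$ is above and below $n^{-10}$.

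The failure of $i$ thus contributes at most $CB_FB_G(1-w+n^{-4})$ in absolute value. Removing $i$ changes any other term by at most $CB_FB_G(w+n^{-4})$. Summing gives

$$
|S-S^{-i}|\le CB_FB_G(\xi_i+n^{-3}).
$$

Let $\mathbb E_i$ denote expectation given the first $i$ subjects. The Doob martingale of $S$ has increments $(\mathbb E_i-\mathbb E_{i-1})(S-S^{-i})$. These are bounded by $CB_FB_G\bar\xi_i$, where $\bar\xi_i=(\mathbb E_i+\mathbb E_{i-1})(\xi_i+n^{-3})$.

Its two variations sum to at most $CB_F^2B_G^2\Omega$, where $\Omega=\sum_i(\bar\xi_i^2+\mathbb E_{i-1}\bar\xi_i^2)$. The variable $\Omega$ does not depend on $F$ or $G$, and $\mathbb E\Omega\le CN$ by Lemma 1(a). Inequality (1) and a union bound prove (11).

*Proof of (12).* Lemma 1(b) gives $U(m)=O_p(N^{-1/2})$. For a truncated $F=Au$, the martingale $NU(F)$ has increments bounded by $CB$ and predictable variation $NH(F,F)$. By the preceding argument, the latter is $N\,O_p(1+B^2\sqrt{L/N})$ uniformly over the family. Apply (2) and a union bound.

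*Proof of (13).* Put $\gamma_{ik}=\log(w_{ik}^{\hat\phi}/w_{ik})$. Within a risk set, this equals $A_i\hat v$ plus a constant. With $F=Aa$, we have the exact identity

$$
\nabla\ell(\hat\phi)^\top a=-U(a)+H(a,\hat v)+\frac1N\sum_kP_k\{(F-P_kF)\varphi(\gamma)\}.\tag{14}
$$

Expand $\hat v$ in the basis $(a_l)$. Its coefficients have $\ell_1$ norm $O_p(s/\sqrt N)$. By (11), replacing $H(a,\hat v)$ with $a^\top\mathcal I\hat v$ costs the error stated in (13).

It remains to bound the last term of (14). Both $\varphi(\gamma)$ and $\gamma(e^\gamma-1)$ are nonnegative. Since $\nabla\ell(\hat\phi)^\top\hat v=0$,

$$
\frac1N\sum_kP_k\varphi(\gamma)=D_{\phi^*}(\hat v),\qquad \frac1N\sum_kP_k\{\gamma(e^\gamma-1)\}=U(\hat v).\tag{15}
$$

Both are $O_p(s/N)$ by (9). So the part $Au$ of $F$ contributes $O_p(Bs/N)$.

For the part $tm$, put $y_{ik}=-\log w_{ik}$, so that $|m_i-P_km|\le y_{ik}+\log n$. There are three kinds of terms.

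- Terms with $y\le8\log n$ contribute $O_p(s\log n/N)$ by (15).
- If $y>8\log n$ and $\gamma\ge y/2$, then $y\varphi(\gamma)\le2\gamma(e^\gamma-1)$, and (15) applies again.
- Suppose that $y>8\log n$ and $\gamma<y/2$. With high probability, $|\hat t|\le1$ and $\max_i|A_i\hat u|\le n$. Then $-\gamma\le-\log w^{\hat\phi}\le2y+3n$, so $\varphi(\gamma)\le e^{y/2}+2y+3n$. These terms have weight $e^{-y}$ and contribute $O(n^{-2})$ per risk set.

The last term of (14) is therefore $O_p(Bs/N)$. ∎

### A.5 Proof of Theorem 1

*Part (b).* The first bound is (9). Let $f$ be a deterministic linear functional on $\mathcal S$ with $|f(v)|\le C\|v\|_*$. By (8), there is $a_f\in\mathcal S$ with $\|a_f\|_*\le C$ and $f(v)=a_f^\top\mathcal Iv$ on $\mathcal S$. Since $\nabla\ell(\hat\phi)^\top a_f=0$, (13) gives

$$
f(\hat v)=U(a_f)+O_p(s\log^2n\,\sqrt{L_2}/N),\tag{16}
$$

uniformly over any $O(s)$ such functionals. Take $f(v)=t_v$ and $f(v)=(u_v)_j$ for $j\in\Psi$. Then (12) proves the second bound.

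*Part (a).* Put $z=\nabla\ell(\hat\phi)$. Let $a$ be a Euclidean unit vector supported on one block. By Lemma 1(b), $f(v)=a^\top\mathcal Iv$ is a bounded functional on $\mathcal S$. Equation (13) gives

$$
z^\top a=z^\top(a-a_f)=-U(a-a_f)+\text{the error term in (13)},
$$

because $(a-a_f)^\top\mathcal I\hat v=0$.

First let $a$ range over the zero interactions of important genes, of which there are at most $s^2$. The vectors $a-a_f$ form an $(L_2,\log n)$-family. These coordinates of $z$ are therefore uniformly $O_p(\epsilon_2)$.

Next put $J=\min(q,\lceil L_1/L_2\rceil)$. For each gene, consider every coordinate set consisting of its main effect and $J$ interactions, and take a $1/2$-net of the unit sphere on that set. Since $q\le s$, there are at most $5p(5q)^J=e^{O(L_1)}$ net points. The corresponding vectors $a-a_f$ form an $(L_1,M)$-family. So the restriction of $z$ to any such set has Euclidean norm $O_p(\epsilon_1)$, uniformly.

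For each gene, choose the set containing its $J$ largest interaction coordinates of $z$ in absolute value. Any remaining coordinate is $O_p(\epsilon_1/\sqrt J)=O_p(\epsilon_2)$. As $z$ vanishes on $\Psi$, we conclude that for all $h$, with blocks $h_j$ and interaction entries $h_{j,k}$,

$$
|z^\top h|\le z_1\sum_{j\notin\Phi}\|h_j\|_2+z_2\sum_{(j,k):\mu^*_{j,k}=0}|h_{j,k}|,\qquad z_r=O_p(\epsilon_r)=o_p(\tau_r).\tag{17}
$$

Part (b) and the signal conditions give, with high probability,

$$
|\hat t|\le\tfrac18,\qquad \|\hat u_j\|_2\le\tfrac18\|b_j^*\|_2,\qquad |\hat u_{j,k}|\le\tfrac18|\mu^*_{j,k}|\tag{18}
$$

for all important genes and nonzero interactions. For the middle bound, each interaction error is negligible relative to its true coefficient, and the main-effect error is negligible relative to $b_{\min}$. Hence all these genes and interactions are selected, and lie strictly inside the flat parts of their penalties.

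Let $\rho_1,\rho_2$ be the two penalty functions multiplied by $n/N$. By Condition 4, $\rho_r'(0+)\asymp\tau_r$ and $\rho_r\le C\tau_r^2$. For small $h$, the penalties on important terms do not change. Therefore

$$
\begin{aligned}
\frac nN\{Q_n(\hat\phi+h)-Q_n(\hat\phi)\}\ge D_{\hat\phi}(h)&+\sum_{j\notin\Phi}\{\rho_1(\|h_j\|_2)-z_1\|h_j\|_2\}\\
&+\sum_{\mu^*_{j,k}=0}\{\rho_2(h_{j,k})-z_2|h_{j,k}|\}.
\end{aligned}
$$

For small $h\notin\mathcal S$, the two sums are nonnegative and at least one is positive. For nonzero $h\in\mathcal S$, Lemma 2 gives $D_{\hat\phi}(h)>0$. This proves (a).

*Part (d).* Work on the event of Lemma 2, where $\varepsilon$ is arbitrary. Let $\phi=\hat\phi+h$ with $h\ne0$ and $\|\phi\|_0\le\bar s$. Then $h\in\mathcal V$. Write $h=u+t\phi^*$ with $u=u_h$ and $t=t_h$. Note that $h=u$ off $\Psi$.

If $\|h\|_*>1/4$, then $D_{\hat\phi}(h)\ge c_0\|h\|_*/4$. By (17),

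$$
|z^\top h|\le(z_1+z_2)\sqrt{\bar s}\,\|u\|_2=o_p(1)\|h\|_*.
$$

The whole rescaled penalty at $\hat\phi$ is at most $Cs(\tau_1^2+\tau_2^2)=o(1)$. Hence $Q_n(\phi)>Q_n(\hat\phi)$.

If $\|h\|_*\le1/4$, then $D_{\hat\phi}(h)\ge c_0t^2+3c\|u\|_2^2$. We use one copy of $c\|u\|_2^2$ for the group penalties and one for the interaction penalties.

By concavity and the extra assumption on $\rho$, we have $\rho_r(x)\ge c\tau_r|x|$ for $|x|\le\tau_r$. Since $z_r=o_p(\tau_r)$, it follows that

$$
cx^2+\rho_r(x)-z_r|x|\ge0\qquad\text{for all }x.
$$

This handles the unimportant genes and the zero interactions.

For an important gene, (18) gives $\|b_j\|_2\ge\|b_j^*\|_2/2-\|u_j\|_2$. Its group penalty can fall by at most $C\tau_1^2$, and only if $\|b_j\|_2<\tau_1$. In that case $\|u_j\|_2\ge b_{\min}/2-\tau_1\gg\tau_1$, so $c\|u_j\|_2^2$ exceeds the fall. The same argument applies to nonzero interactions.

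The remaining term $c_0t^2+c\|u\|_2^2$ is positive, which proves (d).

*Part (c).* The error in (16) is now $o_p(N^{-1/2})$. Thus $\hat t=O_p(N^{-1/2})$, and the Euclidean rate follows from (b).

Let $a\in\mathcal S$ have restriction $\mathcal I_{11}^{-1}\nu_n/(\nu_n^\top\mathcal I_{11}^{-1}\nu_n)^{1/2}$ on $\Psi$. Then $a^\top\mathcal Ia=1$. By (16), the statistic in (c) equals

$$
\sqrt N\,a^\top\mathcal I\hat v=\sqrt N\,U(a)+o_p(1).
$$

The martingale $\sqrt N\,U(a)$ has predictable variation $H(a,a)\to_p1$ by (11). The fourth moments of its increments sum to $O(1/N)$ by Lemma 1(b). The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives the normal limit.

For each of the two replacements, it suffices to show that the ratio of the corresponding quadratic forms tends to one uniformly on $\mathcal S$. Take $v\in\mathcal S$ with $\|v\|_*=1$.

*Observed information.* Applying (11) to the basis gives

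$$
\sup_v|H(v,v)-v^\top\mathcal Iv|=O_p(s\log^2n\sqrt{L_2/N})=o_p(1).
$$

Next, $w_{ik}^{\hat\phi}$ is proportional to $w_{ik}\exp(-\hat ty_{ik}+A_i\hat u)$. By (9) and (10), both $|\hat t|\log n$ and $\max_i|A_i\hat u|$ are $o_p(1)$. Hence $w^{\hat\phi}_{ik}/w_{ik}\to_p1$ uniformly over $y_{ik}\le20\log n$, and both weights are always at most $Ce^{-y_{ik}/2}$ with high probability.

Write each risk-set variance as $\frac12\sum_{i,l}w_{ik}w_{lk}\{(A_i-A_l)v\}^2$. We have $|(A_i-A_l)v|\le n+y_{ik}+y_{lk}$. Under either set of weights, the terms with $y_{ik}+y_{lk}>20\log n$ total $O(n^{-5})$ over all risk sets. Therefore

$$
v^\top\nabla^2\ell(\hat\phi)v=\{1+o_p(1)\}H(v,v)+o_p(1)
$$

uniformly, and (8) completes this case.

*Population information.* On the log-time scale $x$, subject $i$ has failure intensity $\alpha_i(x)=I(\log Y_i\ge x)e^{m_i+x}$. Put $Z_i(x)=A_iv-\mathbb E(Av\mid\delta=1,W=x)$ and $B_r(x)=n^{-1}\sum_i\alpha_i(x)Z_i(x)^r$. Then $\mathbb EB_1(x)=0$ for almost every $x$. The compensator formula gives, with $0/0=0$,

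$$
v^\top(\Sigma-\Sigma_n)v=\int\mathbb E(B_1^2/B_0)\,dx\ge0.
$$

Jensen's inequality gives $B_1^4\le B_0^3B_4$, so $B_1^2/B_0\le|B_1|^{2/3}B_4^{1/3}$. Moreover, $\int\mathbb EB_4\,dx=\mathbb E\{\delta Z(W)^4\}\le C$. With $\bar\sigma=1+\sigma$, Hölder's inequality yields

$$
\int\mathbb EB_1(x)^2\Big(1+\frac{x^2}{\bar\sigma^2}\Big)dx=\frac1n\mathbb E\Big\{\delta e^gZ(W)^2\Big(1+\frac{W^2}{\bar\sigma^2}\Big)\Big\}\le\frac Cn.
$$

By the Cauchy–Schwarz inequality, $\int\mathbb E|B_1|\,dx\le C\sqrt{\bar\sigma/n}$. Another application of Hölder's inequality gives

$$
0\le v^\top(\Sigma-\Sigma_n)v\le C(\bar\sigma/n)^{1/3}.
$$

This tends to zero when $\sigma=o(n)$, and Condition 2 completes the proof. ∎

### A.6 Proof of Theorem 2

We show that the relevant Kullback–Leibler divergences are at most $CNb^2$ for small $b$.

Suppose first that $\sigma=O(n)$, so that $N\asymp n$. With a common baseline hazard, the full-data divergence between parameters differing by $\pm be_j$ is $n\,\mathbb E\varphi(\pm bAe_j)\le Cnb^2$.

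For the scale perturbation, compare $(\phi^*,\Lambda_0)$ with $((1+b)\phi^*,\Lambda_0^{1+b})$. The variable $\Lambda_0(T)e^m$ is standard exponential under the first law, and Weibull with shape $1+b$ under the second. The divergence per subject is

$$
-\log(1+b)-b\,\mathbb Eg+\Gamma(2+b)-1=O(b^2),
$$

where $\Gamma$ is the gamma function and $\Gamma'(2)=1+\mathbb Eg$.

Now suppose that $\sigma>Kn$. Without censoring, the partial likelihood is the conditional probability of the ranks. By Jensen's inequality, the divergence from $\phi$ to $\phi+v$ for covariates and ranks is

$$
N\,\mathbb E_\phi D_\phi(v)\le\mathbb E_\phi\sum_k\sum_{i\ne l}w^\phi_{ik}w^\phi_{lk}\,\varphi\{(A_i-A_l)v\}.\tag{19}
$$

Condition 3 holds at $\phi^*$ and at each $\phi^*+be_j$. Indeed, given $\mathbf E$, the linear predictor is normal with standard deviation at least $c\sigma-1-|E_k|$, where $E_k$ is the E variable, if any, involved in coordinate $j$.

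For $v=\pm be_j$, use $\varphi(x-y)\le\{\varphi(2|x|)+\varphi(2|y|)\}/2$ and Lemma 1(a). These bound (19) by $CN\,\mathbb E\varphi(2|Av|)\le CNb^2$. For $\phi=\phi^*$ and $v=b\phi^*$, (6) bounds it by

$$
n^2\,\mathbb E[\varphi\{b(m_1-m_2)\}e^{-|m_1-m_2|}]\le CNb^2.
$$

Fano's inequality now bounds the largest error probability in (a) below by $1-(CNb^2+\log2)/\log|\mathcal J|\ge1/4$, for small $c$. In (b), Pinsker's inequality bounds the total variation distance by $1/2$. The two error probabilities therefore sum to at least $1/2$. ∎

### A.7 Proof of Proposition 2

Condition 3 is immediate in (i). In (ii), it follows from $P(|m-x|\le1\mid\mathbf E)\le C/\sigma_E$. In (iii), it follows from $\sigma\le Cs\le Cn$.

By Chebyshev's inequality, $P(T\le t_0)\ge1/K$ implies $\log t_0\ge-C_0(1+\sigma)$ on the transformed time scale. Thus (4) gives, for any decomposition $v=u+t\phi^*$,

$$
v^\top\Sigma v\ge K^{-1}\inf_h\mathbb E[\{Au+tg-h(W)\}^2;\ W\le-C_0(1+\sigma)].\tag{20}
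$$

Suppose that Condition 2 fails. Along a subsequence there are $v\in\mathcal V$ with $\|v\|_*=1$ and $v^\top\Sigma v\to0$. We may assume that $\sigma$ is bounded or that $\sigma\to\infty$.

*Bounded $\sigma$.* Take $u=v$ and $t=0$. On $\{|m|\le R\}$, the conditional density of $W$ given $A$ is at least $c_R>0$ on the unit interval ending at $-C_0(1+\sigma)$. So (20) is at least

$$
c\,c_R\inf_x\mathbb E\{(Av-x)^2;\ |m|\le R\}.
$$

Since $\|v\|_\Gamma\ge1$, (3) bounds this away from zero for large fixed $R$. This is a contradiction.

*Diverging $\sigma$.* Put $Z=Au_v+t_vg$ and $V=W/\sigma+2C_0$. By (20), there are functions $h$ with

$$
\mathbb E[\{Z-h(V)\}^2;\ V\le0]\to0.\tag{21}
$$

For every $\alpha$, the variable $Z-\alpha V$ equals $Au+tg$ plus a constant, for some decomposition $v=u+t\phi^*$. Its variance is therefore at least $\|v\|_*^2=1$. By (3), there is $p_0>0$ with

$$
P(|Z-\alpha V-x|\ge1/2)\ge p_0\qquad\text{for all }\alpha,x.\tag{22}
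$$

We will contradict (22).

Choose a set $\mathcal E$ of values of $\mathbf E$, of probability at least $1-p_0/4$, on which $\sigma_E/\sigma$, $\sigma/\sigma_E$ and $|\mathbb E(m\mid\mathbf E)|/\sigma$ are bounded. In (iii), require also that $\|\mathbf E\|_2$ be bounded on $\mathcal E$.

Given $\mathbf E\in\mathcal E$, split $\mathbf X$ into two independent parts, each carrying at least a third of $\sigma_E^2$. In (ii), write $\mathbf X$ as a sum of two independent identically distributed Gaussian vectors. In (iii), divide the blocks into two sets. This gives $m=m_{(1)}+m_{(2)}$, where we assign half of the conditional mean to each part. By normality or the Berry–Esseen theorem, each part is within Kolmogorov distance $C/\sigma$ of a normal law.

An exponential variable is the product of independent uniform and Gamma$(2)$ variables. Hence $g=g_{(1)}+g_{(2)}$, with independent parts whose densities are bounded below on every interval $[-B,0]$.

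Put $V_r=(g_{(r)}-m_{(r)})/\sigma+C_0$, so that $V=V_1+V_2$. Split $Z=Z_1+Z_2$ accordingly. The pairs $(V_1,Z_1)$ and $(V_2,Z_2)$ are independent given $\mathbf E$. Choose $R\ge1$ so that the event

$$
G=\{\mathbf E\in\mathcal E,\ |V_1|\le R,\ |V_2|\le R\}
$$

has probability at least $1-p_0/2$.

Consider any interval of fixed length $B$ within a fixed multiple of $\sigma$ from the origin. It has conditional $m_{(r)}$-probability at least $(cB-C)/\sigma$, where $c,C$ do not depend on $B$. Fix $B$ large and convolve with $g_{(r)}$. It follows that each $V_r$ has conditional density at least $c$ on $[-R-1,R+1]$.

Let $h_2(y,\mathbf E)=\mathbb E(Z_2\mid V_2=y,\mathbf E)$. Conditioning in (21) and using the density bound gives

$$
\mathbb E\Big[\int_{-R-1}^{-R}\{Z_1+h_2(y,\mathbf E)-h(V_1+y)\}^2dy;\ \mathbf E\in\mathcal E,\ |V_1|\le R\Big]\to0.
$$

Let $k$ be a smooth probability density supported in $(-R-1,-R)$, and put $\tilde h(x)=\int h(x+y)k(y)\,dy$. Integrate the expression in braces against $k$ and against $k'$. On the indicated event, both $Z_1-\tilde h(V_1)$ and $\tilde h'(V_1)$ are then within $o(1)$ in $L_2$ of functions of $\mathbf E$.

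By the density bound for $V_1$, the function $\tilde h'$ is within $o(1)$ of a constant $\alpha$ in $L_2[-R,R]$. So $\tilde h$ is uniformly within $o(1)$ of an affine function of slope $\alpha$ on $[-R,R]$. The same argument applies to $(V_2,Z_2)$, with the same $\tilde h$. Hence, for some function $f$,

$$
\mathbb E[\{Z-\alpha V-f(\mathbf E)\}^2;\ G]\to0.
$$

Combine this with (21). Given $\mathbf E\in\mathcal E$, the subdensity of $V$ on $G$ is bounded below on $[-1,0]$. Therefore

$$
\mathbb E\Big[\int_{-1}^0\{h(y)-\alpha y-f(\mathbf E)\}^2dy;\ \mathbf E\in\mathcal E\Big]\to0.
$$

On $\mathcal E$, the function $f(\mathbf E)$ is thus within $o(1)$ in $L_2$ of the constant $x=\int_{-1}^0\{h(y)-\alpha y\}\,dy$. It follows that $\mathbb E\{(Z-\alpha V-x)^2;G\}\to0$. Since $P(G)\ge1-p_0/2$, this contradicts (22). ∎
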